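\documentclass[aps,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ef}{E_{\rm fair}}
\newcommand{\Eb}{E_{\rm bias}}
\newcommand{\Pe}{P_{\rm error}}
\begin{document}

\title{Is it harder to learn that a coin is fair than that it is biased?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a coin is either fair or driven by a hidden Gaussian bias whose covariance $K$ is known but otherwise arbitrary. I find how much evidence each kind of coin provides about its own nature, up to factors that depend only on a bound for the size of the bias. The evidence for bias is the gap in Hadamard's determinant inequality for $I+K$. The evidence for fairness is the gap for $(I+K)^{-1}$, and this is what sets the probability of error. For a stationary bias the error decays exponentially if and only if the absolutely continuous part of the spectrum is not flat. Some biases with decaying correlations provide evidence in proportion to the number $N$ of flips and yet leave an error probability $\exp(-N^{\alpha+o(1)})$, with $\alpha>0$ as small as we like.
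\end{abstract}

\maketitle

People are poor judges of whether a sequence of coin flips is random \cite{reviews}, and one explanation is that the task is hard even for an ideal observer \cite{bialek,williams}. Bialek considered an observer who weighs a fair coin against a coin with a hidden, drifting Gaussian bias \cite{bialek}. Expanding in the unknown magnitude of the bias at fixed correlation time, he found that false alarms die out roughly as $N^{-1/4}$, rather than exponentially as they would for a constant bias of known size. When a Gaussian signal is seen directly through Gaussian noise, much more is known. There are explicit error exponents \cite{sung}, a criterion for perfect detection \cite{feldman}, and dimension--free estimates of the distance between the hypotheses \cite{devroye}. For quantized observations, the closest results that I know concern finely quantized processes with short memory \cite{villard} or independent repetitions of a one--bit measurement \cite{stein}. Coins whose bias follows a renewal process show that the binary problem can hold surprises \cite{lpp}. One would like to know which features of the hidden dynamics make the task hard.

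Two questions are folded together in this problem. How quickly does a biased coin convince us that it is biased, and how quickly does a fair coin convince us that it is fair? Here I answer both, up to constant factors, for Gaussian biases with any covariance. I do not expand in the strength of the bias or assume stationarity or a finite correlation time. The answers are different. Evidence for bias accumulates to the extent that the past of a noisy copy of the bias helps to predict its present. Evidence for fairness accumulates only to the extent that the future helps {\em once the past is known}.

Let the flips be $\sigma_n=\pm1$, $n=1,\dots,N$. A fair coin gives them the uniform distribution $U$. For the biased coin, let $h$ be a centered Gaussian vector with covariance $K$, possibly singular, and let the flips be independent given $h$, with means $t_n=\tanh h_n$. Call the resulting distribution $P$. The model of Ref \cite{bialek} at fixed magnitude has $K_{nk}=h_{\rm rms}^2C(n-k)$; I assume only that $K_{nn}\le s^2$ for some $s\ge1$. The likelihood ratio is
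\begin{equation}
L(\sigma)=\frac{P(\sigma)}{U(\sigma)}=\Big\langle\exp\Big[\sigma\cdot h-\sum_n\ln\cosh h_n\Big]\Big\rangle_h .
\label{L}
\end{equation}
The mean evidence that each coin provides in its own favor is a Kullback--Leibler divergence,
\begin{equation}
\Ef=-\av{\ln L}_U=D_{KL}(U\|P),\qquad \Eb=\av{\ln L}_P=D_{KL}(P\|U).
\end{equation}
With equal priors, the best decision rule is wrong with probability $\Pe=\frac12\av{\min(1,L)}_U$ \cite{botherrors}.

To describe the answers, imagine observing $\tilde h_n=h_n+g_n$, with independent standard Gaussians $g_n$. Let $v_n$ be the variance of $\tilde h_n$, let $v_n^{\rm past}$ be its variance given the earlier values, and let $v_n^{\rm rest}$ be its variance given all the other values. Define
\begin{align}
\Psi&=\sum_n\ln\frac{v_n}{v_n^{\rm past}}=\sum_n\ln(I+K)_{nn}-\ln\det(I+K),\\
\Phi&=\sum_n\ln\frac{v_n^{\rm past}}{v_n^{\rm rest}}=\sum_n\ln[(I+K)^{-1}]_{nn}+\ln\det(I+K).
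\end{align}
We will see that $\Psi$ measures $\Eb$, while $\Phi$ measures both $\Ef$ and $-\ln\Pe$; the precise statement is in Eqs (\ref{main1})--(\ref{main3}). Below, $\|B\|$ is the operator norm, $\|B\|_2^2=\Tr B^2$, and $B_{\rm off}$ is $B$ with its diagonal set to zero.

The upper bounds on the evidence come from a comparison with Gaussian observations. Let $S$ be a positive diagonal matrix and $D$ a nonnegative diagonal matrix. Put $F=K-D$ and $K_x=D+xF$, which is positive semidefinite for $0\le x\le1$, and define $J(S,x)=\Tr[F(S+K_x)^{-1}]^2$. Write ${\cal N}_X$ for the centered Gaussian with covariance $X$. Diagonalizing $F$ relative to $S+D$ gives
\begin{equation}
2D_{KL}({\cal N}_{S+D}\|{\cal N}_{S+K})=\int_0^1xJ\,dx,\qquad
2D_{KL}({\cal N}_{S+K}\|{\cal N}_{S+D})=\int_0^1(1-x)J\,dx .
\label{gaussKL}
\end{equation}
At $S=I$ the minima of these expressions over $D$ are $\Phi$ and $\Psi$, attained at $1+D_{nn}=v_n^{\rm rest}$ and $1+D_{nn}=v_n$, respectively. The function $X\mapsto\Tr(FX)^2$ is increasing on positive semidefinite matrices, so $J(I,x)\le\|F\|_2^2$. Choosing $D$ to be the diagonal of $K$, we have
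\begin{equation}
\Phi,\ \Psi\le\tfrac12\|K_{\rm off}\|_2^2 .
\label{frob}
\end{equation}

The flips can be written as $\sigma_n={\rm sign}(h_n+\sqrt{S_n}\,g_n)$, with independent random variances $S_n$ \cite{andrews}. Indeed, take $S_n=\sum_{j\ge1}e_{nj}/(2j^2)$, where the $e_{nj}$ are independent unit exponentials. Then $\av{e^{-\omega^2S_n/2}}=(\pi\omega/2)/\sinh(\pi\omega/2)$, which is the Fourier transform of $\frac12{\rm sech}^2$. Integrating this formula against $\omega^3/2$ over $\omega>0$ gives $\av{S_n^{-2}}=372\zeta(5)/\pi^4<4$. The signs of a vector drawn from ${\cal N}_{S+D}$ are fair for every $S$. Since neither taking signs nor forgetting $S$ can increase a divergence, $2\Ef$ and $2\Eb$ are at most the averages over $S$ of the two expressions in Eq (\ref{gaussKL}).

To bound these averages let $G=(I+K_x)^{-1}$. Any vector $y$ equals $Gy+K_xGy$, so for every $w$
\[
2y\cdot w-w^TSw-w^TK_xw\le (Gy)^TS^{-1}Gy+(Gy)^TK_xGy .
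\]
Maximizing over $w$ and using $GK_xG\preceq G$ gives $(S+K_x)^{-1}\preceq GS^{-1}G+G$. Hence
\[
\av{J(S,x)}\le\sum_{nk}(GFG)_{nk}^2\av{S_n^{-1}S_k^{-1}}+2\av{S_1^{-1}}\Tr(FG^2FG)+J(I,x)\le9J(I,x),
\]
where the last step uses $G^2\preceq G$. Together with the general inequality $\Pe\ge\frac14e^{-\Ef}$ \cite{bh}, this shows that
\begin{equation}
\Ef\le\tfrac92\Phi,\qquad \Eb\le\tfrac92\Psi,\qquad \Pe\ge\tfrac14e^{-9\Phi/2}.
\label{upper}
\end{equation}

The harder task is to show that the flips really contain this much evidence. Let $M\ge2$ be a number to be chosen later, put $\gamma=1/[4(1+M)]$, and consider
\[
R=-\ln\av{L^{-\gamma}}_P=-\ln\av{L^{1-\gamma}}_U\ge0 .
\]
Since $\min(1,L)\le L^{1-\gamma}$, and by Jensen's inequality,
\begin{equation}
2\Pe\le e^{-R},\qquad \Ef\ge R,\qquad \Eb\ge R .
\label{R}
\end{equation}
The obstacle to bounding $R$ is that $K$ may have very large eigenvalues, whose modes saturate the $\tanh$. I deal with this in four steps.

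The first step is to condition on these modes. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $K$ that exceed $M$. Let $K'$ be $K$ with these eigenvalues replaced by $1$, and let $K''=K-K'$. Then $h=m+h'$, where $m$ and $h'$ are independent with covariances $K''$ and $K'$. Both covariances have diagonal entries at most $s^2$, and $\|K'\|\le M$. Put
\[
\ell=\sum_{i=1}^r\ln\lambda_i,\qquad \Delta=\|K'_{\rm off}\|_2^2,\qquad \phi=\sum_n\min(m_n^2,1).
\]
Passing from $K'$ to $K$ raises $\ln\det(I+K)$ by an amount between $0$ and $\ell$. It does not raise any diagonal entry of $(I+K)^{-1}$, and it raises $\sum_n\ln(1+K_{nn})$ by at most $\Tr K''$. So Eq (\ref{frob}), applied to $K'$, gives
\begin{equation}
\Phi\le\tfrac12\Delta+\ell,\qquad \Psi\le\tfrac12\Delta+\Tr K'' .
\label{split}
\end{equation}

Write $\av{\cdot}_m$ for the average given $m$, and $L_m$ for the corresponding likelihood ratio against $U$. Let $\hat m_i$ and $\hat h_i$ be the components along the $i$th large mode, so that $\chi^2=\sum_i\hat m_i^2/(\lambda_i-1)$ is a sum of $r$ squared standard Gaussians. By Cauchy--Schwarz, $\hat h_i^2/\lambda_i\le(\hat h_i-\hat m_i)^2+\hat m_i^2/(\lambda_i-1)$. The distribution of $h$ is therefore at least $e^{-(\ell+\chi^2)/2}$ times its conditional distribution given $m$. It follows that, for every $m$ and $\sigma$,
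\begin{equation}
L\ge e^{-(\ell+\chi^2)/2}L_m,\qquad\text{and so}\qquad
e^{-R}\le e^{\gamma\ell/2}\big\langle e^{\gamma\chi^2/2}\av{L_m^{-\gamma}}_m\big\rangle .
\label{mix}
\end{equation}

The second step is to test for the mean bias that $m$ induces. Any statistic $Z(\sigma)$ with $\av{e^Z}_U\le1$ satisfies
\begin{equation}
\av{L_m^{-\gamma}}_m\le\av{(e^Z/L_m)^{2\gamma}}_m^{1/2}\av{e^{-2\gamma Z}}_m^{1/2}\le\av{e^{-2\gamma Z}}_m^{1/2},
\label{test}
\end{equation}
by the Cauchy--Schwarz and Jensen inequalities. Let $u=\av{\sigma}_m$. Then $u_n$ is an odd, increasing function of $m_n$, with size and slope at most $1$. Since $|h'_n|\le2s$ with probability at least $3/4$, the slope is at least $\frac34{\rm sech}^2(1+2s)$ when $|m_n|\le1$. Thus
\begin{equation}
b\phi\le|u|^2\le\phi,\qquad b=\tfrac12{\rm sech}^4(1+2s).
\end{equation}
It will matter that $b$ does not depend on $M$. Gaussian concentration \cite{gauss}, followed by Hoeffding's lemma given $h$, shows that for every vector $\beta$
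\begin{equation}
\av{e^{\beta\cdot(t-u)}}_m\le e^{M|\beta|^2/2},\qquad \av{e^{\beta\cdot(\sigma-u)}}_m\le e^{(1+M)|\beta|^2/2}.
\label{subg}
\end{equation}
Taking $Z=u\cdot\sigma-|u|^2/2$ in Eq (\ref{test}), and recalling the value of $\gamma$, we find
\begin{equation}
\av{L_m^{-\gamma}}_m\le e^{-\gamma|u|^2/4}\le e^{-\gamma b\phi/4}.
\label{linear}
\end{equation}

The third step is to test for the remaining correlations, using $q=\sigma^TB\sigma$ with $B=K'_{\rm off}$. Here $\|B\|\le M$ and $\|B\|_2^2=\Delta$. For $n\ne k$, Gaussian integration by parts \cite{price} gives
\[
{\rm Cov}_m(t_n,t_k)=B_{nk}\int_0^1\av{{\rm sech}^2(m_n+\eta)\,{\rm sech}^2(m_k+\eta')}\,dx,
\]
where the centered Gaussians $\eta,\eta'$ have the variances of $h'_n,h'_k$ and covariance $xB_{nk}$. The integrand is positive, and is at least $b$ if $|m_n|,|m_k|\le1$. At most $\phi$ sites have $|m_n|>1$, and each row of $B$ has squared length at most $M^2$. Also $u^TBu\ge-M\phi$. Therefore
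\begin{equation}
\av{q}_m\ge b\Delta-3M^2\phi .
\label{meanq}
\end{equation}

For the fluctuations I claim that there are $A,\theta_0>0$, depending only on $M$, such that for $|\theta|\le\theta_0$
\begin{equation}
\ln\av{e^{\theta q}}_U\le A\theta^2\Delta,\qquad \ln\av{e^{\theta(q-\av{q}_m)}}_m\le A\theta^2(\Delta+\phi).
\label{HW}
\end{equation}
The first bound is the Hanson--Wright inequality \cite{hw}. For the second, put $y=\sigma-t$, so that
\[
q-\av{q}_m=y^TBy+2y^TBt+(t^TBt-\av{t^TBt}_m).
\]
By H\"older's inequality it is enough to treat the three terms separately. The first is covered by Hanson--Wright, conditionally on $h$. The generating function of the second is at most $\av{e^{2\theta^2|Bt|^2}}_m$, by Hoeffding's lemma. That of the third is at most $\av{e^{\pi^2M\theta^2|Bt|^2/2}}_m$, by the Maurey--Pisier inequality \cite{gauss}. Finally $|Bt|^2\le2|B(t-u)|^2+2M^2\phi$. With an independent standard Gaussian vector $g$, Eq (\ref{subg}) gives
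\[
\av{e^{\kappa|B(t-u)|^2}}_m=\av{e^{\sqrt{2\kappa}\,g\cdot B(t-u)}}\le\av{e^{\kappa M|Bg|^2}}=\det(I-2\kappa MB^2)^{-1/2}\le e^{2\kappa M\Delta}
\]
for $0\le\kappa\le1/(4M^3)$. This proves Eq (\ref{HW}).

Now take $Z=\theta q-A\theta^2\Delta$ in Eq (\ref{test}), with $\theta=\min(\theta_0,b/4A)$. Equations (\ref{meanq}) and (\ref{HW}) give $\av{L_m^{-\gamma}}_m\le e^{-\gamma\theta b\Delta/2+A_1\phi}$, where $A_1$ depends only on $s$ and $M$. Take the geometric mean of this bound and Eq (\ref{linear}), giving the new bound the weight $\min(\frac12,\gamma b/16A_1)$. The result is
\begin{equation}
\av{L_m^{-\gamma}}_m\le e^{-c_1\Delta-2p\phi},\qquad p=\gamma b/32,
\label{both}
\end{equation}
where $c_1>0$ depends only on $s$ and $M$.

The fourth step is to show that $\phi$ is rarely small. Let $m$ be any centered Gaussian vector whose covariance $\Gamma$ has $\Gamma_{nn}\le2s^2$. I claim that for $0<a\le1$ and $0<p\le\frac12$
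\begin{equation}
\av{e^{-2p\phi}}\le\det(I+pa\Gamma)^{-1/(2+4as^2)} .
\label{ball}
\end{equation}
To see this, note that $e^{-2p\min(m_n^2,1)}\le1-p+pe^{-am_n^2/2}$. Let $z_n$ be the columns of $\Gamma^{1/2}$, and for a set $T$ of sites put $W_T=I+a\sum_{n\in T}z_nz_n^T$. Expanding the product over $n$ and doing the Gaussian integrals,
\[
\av{e^{-2p\phi}}\le Y(p)\equiv\sum_Tp^{|T|}(1-p)^{N-|T|}(\det W_T)^{-1/2}.
\]
Let $\nu$ be the distribution of $T$ proportional to the terms of this sum. Adding the site $n$ to $T\setminus n$ multiplies $(\det W)^{-1/2}$ by
\[
1-\delta_n=(1+w_n)^{-1/2},\qquad w_n=az_n^TW_{T\setminus n}^{-1}z_n\le2as^2 .
\]
Consequently $\nu(n\in T)\le p$, so that $\av{W_T}_\nu\preceq I+pa\Gamma$. Also $\delta_n\ge w_n/(2+2w_n)$ and $w_n\ge az_n^TW_T^{-1}z_n$. Since matrix inversion is operator convex,
\[
-\frac{Y'(p)}{Y(p)}=\sum_n\Big\langle\frac{\delta_n}{1-p\delta_n}\Big\rangle_\nu
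\ge\frac{a\,\Tr(\Gamma\av{W_T^{-1}}_\nu)}{2+4as^2}
\ge\frac{a\,\Tr[\Gamma(I+pa\Gamma)^{-1}]}{2+4as^2}.
\]
Integrating from $Y(0)=1$ proves Eq (\ref{ball}).

We can now put the steps together. Insert Eq (\ref{both}) into Eq (\ref{mix}). The factor $e^{\gamma\chi^2/2}$ changes the covariance of $m$ to $\Gamma=K''/(1-\gamma)$, at the cost of a factor $(1-\gamma)^{-r/2}\le e^{\gamma r}$. Applying Eq (\ref{ball}), and using $p(\lambda_i-1)\ge b\lambda_i/(384M)$, we obtain
\begin{equation}
R\ge c_1\Delta+\sum_{i=1}^r\left[\frac{\ln[1+ab\lambda_i/(384M)]}{2+4as^2}-\gamma\Big(1+\frac12\ln\lambda_i\Big)\right].
\label{master}
\end{equation}
Set $a=1$. The first term in the bracket is at least $c_2[1+\ln(\lambda_i/M)]$, where $c_2>0$ depends on $s$ but not on $M$. The term subtracted from it is at most $[1+\ln(\lambda_i/M)](1+\ln M)/(4M)$. So we can fix $M$, depending only on $s$, such that the bracket is at least half of $c_2[1+\ln(\lambda_i/M)]$. Then, for some $c_3(s)>0$,
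\begin{equation}
R\ge c_3(\Delta+\ell)\ge c_3\Phi,
\label{Rlower}
\end{equation}
where the last step is Eq (\ref{split}).

The evidence for bias needs one more observation. By Jensen's inequality $\av{\ln L_m}_m\ge\av{Z}_m=|u|^2/2$, for the statistic $Z$ of the second step. Also $\av{\phi}\ge\Tr K''/(2s^2)$, because $\av{\min(g_n^2,1)}>\frac12$. The first inequality in Eq (\ref{mix}) then gives
\[
\Eb\ge\frac{b}{4s^2}\Tr K''-\frac{\ell+r}2 .
\]
Since $r\le2\ell$ and $\Eb\ge c_3(\Delta+\ell)$, it follows that $\Eb$ is at least a constant times $\Delta+\Tr K''$, and hence at least a constant times $\Psi$.

Equation (\ref{master}) also contains a sharp constant. Given $\epsilon>0$, take $a$ small and then $M$ large. The bracket is then at least $(\frac12-\epsilon)\ln(1+\lambda_i)$ minus a number depending only on $s$ and $\epsilon$. Let $d=\Tr[K(I+K)^{-1}]$ be the effective number of modes. We have $r\le2d$, and the eigenvalues not exceeding $M$ contribute at most $(1+M)d$ to $\ln\det(I+K)$. Thus $R\ge(\frac12-\epsilon)\ln\det(I+K)-A_\epsilon d$. In the other direction, putting $\ln\cosh h_n\le h_n^2/2$ into Eq (\ref{L}) gives $L\ge\det(I+K)^{-1/2}$ for every sequence \cite{seeger}.

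Combining these estimates with Eqs (\ref{upper}) and (\ref{R}) proves the main result. {\em For each $s\ge1$ and $\epsilon>0$ there are constants $c=c(s)>0$ and $A_\epsilon=A_\epsilon(s)$ such that, for every $N$ and every covariance $K$ with $K_{nn}\le s^2$,}
\begin{gather}
c\,\Phi\le\Ef\le\tfrac92\Phi,\qquad c\,\Psi\le\Eb\le\tfrac92\Psi,\label{main1}\\
\tfrac14e^{-9\Phi/2}\le\Pe\le\tfrac12e^{-c\Phi},\label{main2}\\
\det(I+K)^{-1/2}\le2\Pe\le e^{A_\epsilon d}\det(I+K)^{-1/2+\epsilon}.\label{main3}
\end{gather}
In particular, $\Pe=\det(I+K)^{-1/2+o(1)}$ whenever $\ln\det(I+K)\to\infty$ and $d$ is negligible in comparison \cite{limits}.

The comparison between the two kinds of evidence goes only one way. Since $\Eb\ge R\ge c_3\Phi$, the evidence for fairness can exceed the evidence for bias by at most a constant factor. It can, however, be far smaller. Suppose that the bias is stationary, so that $K_{nk}=\int e^{i\omega(n-k)}d\mu(\omega)$ for a spectral measure $\mu$ of mass $h_{\rm rms}^2$. Let $f(\omega)\,d\omega/2\pi$ be the absolutely continuous part of $\mu$, and let a bar denote the average over $\omega$. The prediction and interpolation formulas of Szeg\H{o} and Kolmogorov \cite{szego} give
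\begin{equation}
\frac\Psi N\to\ln(1+h_{\rm rms}^2)-\overline{\ln(1+f)},\qquad
\frac\Phi N\to\overline{\ln(1+f)}+\ln\overline{(1+f)^{-1}} .
\end{equation}
By Jensen's inequality the first limit vanishes only for white noise, in which case $P=U$. The second vanishes exactly when $f$ is constant almost everywhere, whatever the singular part of $\mu$ may be. Thus {\em every stationary bias other than white noise provides evidence in proportion to $N$, but $\Pe$ decays exponentially if and only if $f$ is not constant} \cite{ballexp}. If the correlation time of Ref \cite{bialek} is finite, then $\mu$ has no singular part and the two conditions coincide, which is why the distinction does not appear there.

The reason for the asymmetry is that a predictable bias can be ruled out once and for all. After enough flips of a fair coin, the biased model concludes that its few modes happen to have small amplitudes. From then on it predicts a nearly fair coin, and loses little further ground. If $K$ has fixed rank $r$, with nonzero eigenvalues of order $N$, Eq (\ref{main3}) gives the familiar Occam factor $\Pe=N^{-r/2+o(1)}$.

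The same mechanism can operate when correlations decay to zero. Take
\begin{equation}
C(n)=\prod_{k\ge1}\cos(\xi^kn),\qquad \xi=2/j,\qquad \alpha=\frac{\ln2}{\ln(1/\xi)},
\end{equation}
with $j\ge5$ odd and $h_{\rm rms}>0$ fixed. Then $\mu$ is proportional to the distribution of $\sum_k\pm\xi^k$, and $C(n)\to0$ by Salem's theorem \cite{salem}. The support of $\mu$ is a Cantor set covered by $O(N^\alpha)$ intervals of length $1/N$, and every interval of this length has mass $O(N^{-\alpha})$.

On each covering interval, expand the vector $(e^{i\omega n})_{n\le N}$ in a Taylor series in $\omega$ with $k$ terms, where $k$ is the least integer with $k!\ge N$. Each entry is then correct to within $1/N$. So there is a subspace of dimension $n_0=O(N^\alpha\ln N/\ln\ln N)$ on whose orthogonal complement $K$ has trace $O(1/N)$. It follows that $d=O(n_0)$ and $\ln\det(I+K)=O(n_0\ln N)$. On the other hand, the large sieve inequality \cite{sieve} gives $\|K\|=O(N^{1-\alpha})$, while $\Tr K=Nh_{\rm rms}^2$. By concavity of $\ln(1+\lambda)$, the quantity $\ln\det(I+K)$ is at least of order $N^\alpha\ln N$, which is much larger than $d$. Hence
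\begin{equation}
\Pe=\det(I+K)^{-1/2+o(1)}=\exp\big(-N^{\alpha+o(1)}\big),
\end{equation}
although $\Eb$ is of order $N$, since $f=0$. For $j=5$ we have $\alpha\approx0.76$, and $\alpha\to0$ as $j$ grows. Slow learning thus does not require any uncertainty about the statistics of the bias.

If the magnitude is uncertain as well, the power law of Ref \cite{bialek} reappears as a rigorous bound on the total error. Since $\min(1,L)$ is concave, Eqs (\ref{frob}) and (\ref{upper}) give
\[
\Pe\ge\tfrac14\Big\langle\exp\Big[-\tfrac94h_{\rm rms}^4\sum_{n\ne k}C^2(n-k)\Big]\Big\rangle_{h_{\rm rms}} .
\]
This is at least of order $N^{-1/4}$ when the correlation time is finite and the prior density of $h_{\rm rms}$ is bounded below near zero. Everything above also holds for the model in which a hidden Gaussian coupling links neighboring flips, since we can apply it to the products $\sigma_n\sigma_{n+1}$. For infinite sequences, the results show that there is no critical strength of bias of the kind found for renewal processes \cite{dichotomy}.

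The evidence for bias can be followed all the way to $h_{\rm rms}=\infty$, where the flips are the signs of a Gaussian vector $X$. Let $X$ have an arbitrary correlation matrix $\hat C$, with eigenvalues $\rho_i$, and put $\Omega=\sum_i\min\{(\rho_i-1)^2,|\rho_i-1|\}$. I will show that $\Eb$ and $\Omega$ are comparable, with absolute constants.

For the lower bound, let $Q=\av{\sigma\sigma^T}-I\succeq-I$. Write $Q=B+Q_+$, where $B$ is $Q$ with its eigenvalues capped at $1$, and put $\Omega'=\Tr QB=\|B\|_2^2+\Tr Q_+$. The Hanson--Wright and Jensen inequalities, applied to a small multiple of $\sigma^TB_{\rm off}\sigma$, show that $\Eb$ is at least a constant times $\Omega'$. By the arcsine law \cite{arcsine}, $\hat C=\sin[\frac\pi2(I+Q)]$ entry by entry. Hence $\hat C-I$ differs from the entrywise sine of $\frac\pi2Q_+$ by at most $\frac\pi2|B_{nk}|$ in each entry. Since $0\preceq Q_+\preceq I+Q$, the entrywise powers of $Q_+$ are positive semidefinite with trace at most $\Tr Q_+$. That sine therefore has trace norm at most $\sinh(\pi/2)\Tr Q_+$. Multiplying $\hat C-I$ by the same matrix with its eigenvalues capped at $1$, and taking the trace, gives
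\[
\Omega\le\tfrac\pi2\sqrt{\Omega\Omega'}+\sinh(\pi/2)\,\Omega' .
\]
So $\Omega$ is at most a constant times $\Omega'$.

For the upper bound, let $\Pi$ project onto the eigenvectors with $\rho_i\ge\frac12$. There are $k\le4\Omega$ other eigenvectors. Write $X=\Pi X+w$, and let $V_n\ge\frac12$ be the variance of $(\Pi X)_n$. Apply the entropic Brascamp--Lieb inequality \cite{bl} to $\Pi X$ given $(\sigma,w)$, and in its $n$th term keep only the conditioning on $(\sigma_n,w)$. Since $\Pi X$ is independent of $w$, this gives
\[
H(\sigma|w)\ge\sum_n\Pi_{nn}H(\sigma_n|w)+\frac12\sum_{\rho_i\ge1/2}\ln\rho_i-\frac12\sum_n\Pi_{nn}\ln\frac{V_n}{\Pi_{nn}} ,
\]
where $H$ is entropy. The last sum is at most $\sum_n(V_n-\Pi_{nn})=\sum_{\rho_i\ge1/2}(\rho_i-1)$. Also $\ln2-H(\sigma_n|w)$ is at most the mean square of the conditional mean of $\sigma_n$, which is at most $2\av{w_n^2}$, and $\sum_n\av{w_n^2}\le k/2$. Therefore
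\[
\Eb=N\ln2-H(\sigma)\le(1+\ln2)k+\frac12\sum_{\rho_i\ge1/2}(\rho_i-1-\ln\rho_i),
\]
which is at most a constant times $\Omega$. Thus {\em the entropy of the signs of any centered Gaussian vector falls short of $N\ln2$ by $\Omega$, up to absolute constant factors.}

Experiments with drifting reward probabilities \cite{rewards} usually ask how well an animal tracks a bias that is present. The results here suggest also asking how quickly it accepts that a bias is absent. For an ideal observer these rates depend on different features of the environment. Training on nearly periodic biases, for example, should leave such an observer quick to notice a bias and slow to dismiss one. Whether real observers show this asymmetry is a question for experiment.

\begin{thebibliography}{99}
\bibitem{botherrors}
This counts both false alarms and missed biases. Ref \cite{bialek} counts only false alarms, whose probability is at most $2\Pe$. My lower bounds concern the total.
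\bibitem{hw}
If the $y_n$ are independent and centered with $|y_n|\le2$, and $B$ is symmetric with zero diagonal, then $\ln\av{e^{\theta y^TBy}}\le A_0\theta^2\|B\|_2^2$ for $|\theta|\,\|B\|\le1/A_0$, with $A_0$ absolute. See M Rudelson \& R Vershynin, {\em Electron Commun Probab} {\bf 18,} no.\ 82 (2013).
\bibitem{limits}
I have not found the best constants in Eqs (\ref{main1}) and (\ref{main2}). Some dependence of $c$ on $s$ is unavoidable: if all $K_{nk}=s^2$ and $N\ge2$, then $\Phi\to\infty$ as $s\to\infty$, whereas always $\Pe\ge2^{-N-1}$.
\bibitem{dichotomy}
Let the variances be bounded. If $\sum_{n\ne k}K_{nk}^2<\infty$, both divergences stay bounded by Eqs (\ref{frob}) and (\ref{upper}), so $P$ and $U$ are mutually absolutely continuous. Otherwise $\|K_{\rm off}\|_2\le\sqrt\Delta+e^\ell$ and Eq (\ref{Rlower}) force $R\to\infty$, so they are singular. Multiplying $h$ by a nonzero constant does not affect this criterion, in contrast to the transition found by Levin, Pemantle and Peres \cite{lpp}.
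\end{thebibliography}

\end{document}
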